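\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\im}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ext}[1]{\textstyle\bigwedge^{#1}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\title{When are exponential sums optimal?\\ Exact low-rank approximation rates for\\ fractional powers of bounded Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential sums are the standard way to approximate $\mathcal A^{-\alpha}c$, where $\mathcal A$ is a Kronecker sum, by a tensor of low CP rank. We determine how much is gained by allowing arbitrary tensors of the same rank. We fix $\alpha>0$, a number $d\ge2$ of bounded positive definite terms, and a rank one right hand side whose spectral measures are supported on intervals and have almost everywhere positive densities there. In this setting we find the exact geometric rate of best CP approximation. Exponential sums attain it if and only if no interval is longer than all the others together; in the remaining case we construct a faster approximation that does. For odd $d$ and intervals of equal length, the CP rate is strictly slower than that of every matricization, and hence than the Tucker and TT rates. Nevertheless, as the tolerance tends to zero, the CP rank exceeds the largest matricization rank by less than $2.8\%$.
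\end{abstract}

\section{Introduction}

We study the best low-rank approximation of the solution of $\mathcal A^\alpha x=c$, where $\alpha>0$ and
\begin{equation}\label{eq:kron}
\mathcal A=A_1\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes A_d,
\qquad c=c_1\otimes\dots\otimes c_d,
\end{equation}
with positive definite $A_i$. Such systems come from classical and fractional diffusion on product domains. Since $e^{-t\mathcal A}c$ has rank one, an approximation of $z^{-\alpha}$ by $N$ exponentials produces an approximate solution of CP rank $N$.

For $\alpha=1$ this idea is well established \cite{Gra,KT}. Casulli and Robol \cite{CR} developed it for $0<\alpha<1$, and obtained bounds in the CP, Tucker and Tensor-Train (TT) formats that decay exponentially in $\sqrt N$ and apply to unbounded operators. The best exponent for the underlying scalar problem on $[1,\infty)$ has since been found by Darrow \cite{Dar}. On a bounded interval, exponential sums converge geometrically, at a rate given by Braess and Hackbusch \cite{BH05,BH09}.

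A second approach uses rational functions. Zolotarev numbers control the singular values of the matricizations of the solution, and therefore its Tucker and TT ranks; see \cite{BT,ST} for $\alpha=1$ and \cite{MR,Webb} for more general functions of two variables. In \cite[Section~3.3]{CR} it is suggested that this should improve on exponential sums in the Tucker and TT formats, but is unlikely to help in the CP format. The experiments there, with $d=3$, also show a slower decay for CP.

This leaves two questions. Can general CP approximations converge faster than exponential sums? Is the CP format really slower than the other two? The lower bounds we know concern either exponential sums \cite{Dar} or a single matricization \cite{Ose,Mou,Has}. Neither kind can show that CP is slower than TT when $d=3$.

We answer both questions for bounded operators. Suppose that the spectral measure of $A_i$ with respect to $c_i$ is supported on an interval $I_i$, and has an almost everywhere positive density there. Write $I_1+\dots+I_d=[a,b]$ and $\theta_i=|I_i|/(b-a)$. Section~\ref{sec:rates} defines an explicit function $\rho(\theta)=\rho(1-\theta)$, depending only on $b/a$, with a strict maximum at $\theta=\frac12$. It is the Zolotarev rate of a matricization whose row modes account for a fraction $\theta$ of the total width. Exponential sums converge at the rate $\rho(\frac12)$. We prove that the error of best approximation with CP rank $N$ satisfies
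\begin{equation}\label{eq:main}
\lim_{N\to\infty}\bigl(E_N^{\rm CP}\bigr)^{1/N}
=\rho\bigl(\max\{\tfrac12,\theta_1,\dots,\theta_d\}\bigr).
\end{equation}
Thus exponential sums have the optimal rate exactly when the widths satisfy the polygon inequality. In that case the CP format behaves as if the modes could be divided into two halves of equal width, even when they cannot. For three equal intervals the CP rate is $\rho(\frac12)$, while the Tucker and TT rates are $\rho(\frac13)$.

Formula \eqref{eq:main} requires two new results. The first is a CP lower bound that exceeds all matricization bounds and is exponentially sharp. It rests on Koszul flattenings \cite{Str,LO}, which have been used to compute exact ranks of Hankel tensors \cite{NY,Li}; the difficulty here is to bound the \emph{distance} from low rank without an exponential loss. The second is an approximation that remains exponential in all modes but one, and attains the rate of the singular values when that mode dominates. The rate for exponential sums and the matricization rates are the expected ones from the works above, and we prove them in the form we need.

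Section~\ref{sec:upper} contains the constructions and Section~\ref{sec:lower} the lower bound. They are combined in Section~\ref{sec:tensors}, which also treats finite matrices. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Exponential sums in one and two variables}\label{sec:upper}

We look for approximations of the form
\[
(x+y)^{-\alpha}\approx\sum_{j=1}^N u_j(x)e^{-t_jy}.
\]
If $y$ is a sum of several variables, each term is still separable. Ordinary exponential sums are the special case $u_j(x)=w_je^{-t_jx}$. As in \cite{CR}, we start from
\begin{equation}\label{eq:laplace}
z^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-tz}t^{\alpha-1}\,dt,\qquad z>0.
\end{equation}

\subsection{Rates and orthogonal polynomials}\label{sec:rates}

Fix $0<a<b$, and let $\kappa=b/a$ and $K(m)=\int_0^{\pi/2}(1-m\sin^2\phi)^{-1/2}d\phi$. For $0<\theta<1$ define $m\in(0,1)$, $\Lambda$ and $\rho$ by
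\begin{equation}\label{eq:rho}
\frac m{1-m}=\theta(1-\theta)\frac{(\kappa-1)^2}{\kappa},\qquad
\Lambda(\theta)=\pi\frac{K(1-m)}{K(m)},\qquad \rho(\theta)=e^{-\Lambda(\theta)}.
\end{equation}
The function $\rho$ is symmetric about $\frac12$ and strictly increasing on $(0,\frac12]$.

Let $J_k=[a_k,b_k]$, $k=1,2$, be intervals with $J_1+J_2=[a,b]$ and $|J_1|=\theta(b-a)$. Put
\[
(r_1,r_2,r_3,r_4)=(-b_2,-a_2,a_1,b_1),\qquad Q(x)=\prod_{j=1}^4(x-r_j).
\]
Then $m=\frac{(r_2-r_1)(r_4-r_3)}{(r_3-r_1)(r_4-r_2)}$ is a cross ratio, and the usual reduction of elliptic integrals \cite{BF} gives
\begin{equation}\label{eq:periods}
\Lambda(\theta)=\pi\int_{r_2}^{r_3}|Q|^{-1/2}dx\Big/\int_{r_3}^{r_4}|Q|^{-1/2}dx.
\end{equation}

We recall a theorem of Gonchar and Rakhmanov. The use we make of it is modeled on their approach to rational approximation.

\begin{theorem}[{\cite{GR}; see also \cite[Section 3.3]{StT}}]\label{thm:GR}
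Let $\sigma$ be a finite positive measure with almost everywhere positive density on a compact interval $\Delta$, and let $\varphi:\Delta\to\R$ be continuous. Suppose that a probability measure $\lambda$ on $\Delta$ has a continuous potential $P(z)=\int\log|z-t|\,d\lambda(t)$, and that $2P+\varphi\le-\Lambda$ on $\Delta$, with equality on the support of $\lambda$. Then the monic polynomials $p_N$ of degree $N$ orthogonal for $e^{N\varphi}d\sigma$ satisfy
\[
\int p_N^2e^{N\varphi}d\sigma=e^{-N\Lambda+o(N)},\qquad
\frac1N\log|p_N|\to P\quad\text{locally uniformly in }\C\setminus\Delta.
\]
\end{theorem}

\subsection{Approximating $(x+y)^{-\alpha}$ over a rectangle}

We first construct the weight to which Theorem~\ref{thm:GR} will be applied.

\begin{lemma}\label{lem:potential}
Let $|J_1|\ge|J_2|>0$ and $\Lambda=\Lambda(\theta)$. There exist numbers $0<T_1\le T_2$, equal if $|J_1|=|J_2|$, a probability measure $\lambda$ on an interval $[0,t_*]$ with continuous potential $P$, and holomorphic functions $\psi_k$ on
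\[
D_k=\C\setminus\{\im s: s\in\R,\ |s|\ge T_k\},\qquad k=1,2,
\]
real on $\R$, such that $V_k=P+\Re\psi_k$ have the following properties.
\begin{enumerate}
\item[(i)] $V_1+V_2\le-\Lambda$ on $[0,\infty)$, with equality on $[0,t_*]$.
\item[(ii)] $V_k(z)-\max_{x\in J_k}(-x\Re z)\to0$ as $z$ leaves every compact subset of $D_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the upper half plane $\C^+$ let $t(x)=C_0Q(x)^{-1/2}$, with the branch that is positive on $(r_2,r_3)$, and with $C_0>0$ such that $\int_{r_3}^{r_4}|t|\,dx=\pi$. We have
\[
\arg t=\pi-\frac12\sum_j\arg(x-r_j)\in(-\pi,\pi),\qquad
\Im(\log t)'=-\frac12\sum_j\Im\frac1{x-r_j}>0.
\]
The second relation and the convexity of $\C^+$ show that $\log t$ is injective, and by the first so is $t$. On the five components of $\R\setminus\{r_1,\dots,r_4\}$, from left to right, $\arg t$ equals $-\pi,-\frac\pi2,0,\frac\pi2,\pi$. Hence $t$ maps $\C^+$ conformally onto the complement of the four rays
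\[
(-\infty,0],\qquad -\im[T_2,\infty),\qquad [t_*,\infty),\qquad \im[T_1,\infty),
\]
where $T_2$, $t_*$ and $T_1$ are the minima of $|t|$ on $(r_1,r_2)$, $(r_2,r_3)$ and $(r_3,r_4)$. Let $\xi$ be the inverse map. It has real boundary values on both sides of each ray, and $\xi(z)=O(|z|^{-1/2})$ near $0$.

To compare $T_1$ and $T_2$, write $\ell=|J_1|$ and $\ell'=|J_2|$. For $0\le u\le1$,
\[
|Q(r_3+u\ell)|=u(1-u)\,(a\ell+u\ell^2)\,(a\ell+\ell\ell'+u\ell^2).
\]
Exchanging $\ell$ and $\ell'$ gives $|Q(r_2-u\ell')|$, which is therefore no larger. Thus $T_1\le T_2$, with equality when $\ell=\ell'$.

The primitive $g(x)=\int_{r_2}^xt(s)\,ds$ is continuous on $\overline{\C^+}\cup\{\infty\}$. By \eqref{eq:periods} and the choice of $C_0$,
\[
\Re g=0\ \text{ on }[r_1,r_2],\qquad \Re g=\Lambda\ \text{ on }[r_3,r_4],\qquad \Im g(\infty)=\pi.
\]
The function $U(z)=z\xi(z)-g(\xi(z))$ satisfies $U'=\xi$. Define
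\[
V_1=-\Re U-\Lambda\quad\text{for }\Im z\ge0,\qquad V_2=\Re U\quad\text{for }\Im z\le0,
\]
using one-sided limits on $\R$, and extend both by $V_k(\bar z)=V_k(z)$. Then $V_k$ is continuous on $D_k$ and harmonic off $\R$. Its normal derivative on either side of $\R$, directed away from $\R$, is $\Im\xi$, which vanishes outside $[0,t_*]$. Consequently the Laplacian of both $V_k$ is $2\pi\lambda$, where $d\lambda=\pi^{-1}\Im\xi(t)\,dt$ on $(0,t_*)$. This density is continuous and $O(t^{-1/2})$, so $P$ is continuous. The mass of $\lambda$ is
\[
\pi^{-1}\Im\bigl(U(t_*)-U(0)\bigr)=\pi^{-1}\Im g(\infty)=1.
\]
The function $V_k-P$ is harmonic on the simply connected domain $D_k$ and invariant under conjugation. It is therefore the real part of a holomorphic $\psi_k$ that is real on $\R$.

The equality in (i) holds by definition. For $t>t_*$ we have $(V_1+V_2)'(t)=\xi(t-\im0)-\xi(t+\im0)$. This is negative, because the upper side of the ray corresponds to the right part of $(r_2,r_3)$, where $t(x)$ increases.

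For (ii), take $k=1$ and $\Im z\ge0$. If $z$ approaches a point of $\im[T_1,\infty)$, the limit values of $\xi(z)$ lie in $(r_3,r_4)$, so $V_1(z)\to0$ and $\Re z\to0$. If $z\to\infty$ in the first or second quadrant, then $\xi(z)\to r$, with $r=a_1$ or $r=b_1$ respectively. Also $z(\xi-r)=t(\xi)(\xi-r)\to0$. Hence $V_1(z)+r\Re z\to0$, as required. For $k=2$ the argument is the same, with $\xi\to-a_2$ in the fourth quadrant and $\xi\to-b_2$ in the third.
\end{proof}

The inclusion $D_1\subseteq D_2$ is the reason why the exponentials must be placed in the variable with the shorter range.

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $J_1+J_2=[a,b]$, and $|J_1|=\theta(b-a)$ with $\frac12\le\theta<1$. For each $N$ there are $t_1,\dots,t_N>0$ and real continuous functions $u_j$ such that
\[
\max_{x\in J_1,\,y\in J_2}\Bigl|(x+y)^{-\alpha}-\sum_{j=1}^Nu_j(x)e^{-t_jy}\Bigr|
\le\rho(\theta)^Ne^{o(N)}.
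\]
If $\theta=\frac12$, one may take $u_j(x)=w_je^{-t_jx}$ with $w_j>0$.
\end{theorem}

\begin{proof}
Fix $\bar t>t_*$ with $a\bar t>\Lambda$, and let $d\sigma=t^{\alpha-1}dt$ on $[0,\bar t\,]$. By \eqref{eq:laplace},
\begin{equation}\label{eq:trunc}
(x+y)^{-\alpha}=\frac{N^\alpha}{\Gamma(\alpha)}\int e^{-N(x+y)t}d\sigma(t)+O(e^{-N\Lambda}).
\end{equation}
Let $W=e^{N(\psi_1+\psi_2)}$, and let $p$ be the monic orthogonal polynomial of degree $N$ for $W\,d\sigma$. Denote its zeros by $\tau_j\in(0,\bar t\,)$, and put $t_j=N\tau_j$ and $\phi_k=p\,e^{N\psi_k}$. By Lemma~\ref{lem:potential}(i), Theorem~\ref{thm:GR} applies and gives
\begin{equation}\label{eq:normp}
\int p^2W\,d\sigma=e^{-N\Lambda+o(N)}.
\end{equation}

Fix $\eta>0$. Choose a smooth Jordan curve $\gamma_1\subset D_1$ around $[0,\bar t\,]$, and then a curve $\gamma_2\subset D_2$ around $\gamma_1$, so that the difference in Lemma~\ref{lem:potential}(ii) has modulus at most $\eta$ on $\gamma_k$. This is possible because $D_1\subseteq D_2$: one can use images of circles under Riemann maps of the $D_k$. By Theorem~\ref{thm:GR}, for large $N$,
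\begin{equation}\label{eq:contour}
\bigl|e^{-Nxz}/\phi_k(z)\bigr|\le e^{2\eta N},\qquad z\in\gamma_k,\quad x\in J_k.
\end{equation}

Let $\mathcal LF=\sum_jF(\tau_j)L_j$ be the Lagrange interpolant of $F$ at the $\tau_j$. For $F$ holomorphic on and inside $\gamma_k$, Hermite's formula reads
\begin{equation}\label{eq:hermite}
F(t)-\mathcal LF(t)=\frac{p(t)}{2\pi\im}\oint_{\gamma_k}\frac{F(z)}{p(z)}\frac{dz}{z-t}.
\end{equation}
Applying it on $\gamma_2$ to $e^{-Nyt-N\psi_2(t)}$, we get
\[
e^{-Nyt}=\sum_je^{-t_jy}L_j(t)e^{N(\psi_2(t)-\psi_2(\tau_j))}+\phi_2(t)f_y(t),\qquad
f_y(t)=\frac1{2\pi\im}\oint_{\gamma_2}\frac{e^{-Nyz}}{\phi_2(z)}\frac{dz}{z-t}.
\]
The function $f_y$ is holomorphic inside $\gamma_2$, and is $O(e^{2\eta N})$ on $\gamma_1$. We substitute this into \eqref{eq:trunc} and set
\[
u_j(x)=\frac{N^\alpha}{\Gamma(\alpha)}\int e^{-Nxt}L_j(t)e^{N(\psi_2(t)-\psi_2(\tau_j))}d\sigma(t).
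\]
Apart from the factor $N^\alpha/\Gamma(\alpha)$, the remainder is $\int FpW\,d\sigma$, where $F(t)=e^{-Nxt-N\psi_1(t)}f_y(t)$. By orthogonality we may subtract $\mathcal LF$ from $F$. Formula \eqref{eq:hermite} on $\gamma_1$ then turns the remainder into
\[
\int p(t)^2W(t)\left(\frac1{2\pi\im}\oint_{\gamma_1}\frac{e^{-Nxz}}{\phi_1(z)}\frac{f_y(z)}{z-t}\,dz\right)d\sigma(t).
\]
By \eqref{eq:normp} and \eqref{eq:contour}, its modulus is at most $e^{-N\Lambda+4\eta N+o(N)}$, uniformly in $x$ and $y$. The approximant does not depend on $\eta$, so the first claim follows.

If $\theta=\frac12$, then $D_1=D_2$, and \eqref{eq:contour} can be arranged on one curve $\gamma$ for both values of $k$. We apply the $N$-point Gauss rule for $W\,d\sigma$ to $e^{-N(x+y)t}/W(t)$ in \eqref{eq:trunc}. This gives an exponential sum with positive weights. By Hermite's formula with double nodes, the error of the rule is
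\[
\int p(t)^2W(t)\left(\frac1{2\pi\im}\oint_\gamma\frac{e^{-Nxz}}{\phi_1(z)}\frac{e^{-Nyz}}{\phi_2(z)}\frac{dz}{z-t}\right)d\sigma(t),
\]
which obeys the same bound.
\end{proof}

The case $\theta=\frac12$ recovers the rate of Braess and Hackbusch. For $\theta>\frac12$ the rate is strictly better.

\section{A lower bound beyond matricizations}\label{sec:lower}

We now consider $(x_1+x_2+x_3)^{-\alpha}$. By \eqref{eq:laplace}, integrating it against three functions amounts to integrating the product of their Laplace transforms. We choose these transforms close to localized trigonometric monomials. This produces many copies of a small tensor, whose distance from low rank can be bounded algebraically.

\subsection{Koszul flattenings}

Let $n_1,n_2,n_3\ge0$ be integers, none larger than the sum of the other two, and put $R=n_1+n_2+n_3+1$. Define a tensor $H$ by
\[
H_{jkl}=\begin{cases}1&\text{if }j+k+l=0,\\0&\text{otherwise,}\end{cases}
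\qquad |j|\le n_1,\quad|k|\le n_2,\quad|l|\le n_3.
\]
Its slices with fixed $l$ are denoted by $H_l$, and $H^{[M]}$ is the tensor with slices $I_M\otimes H_l$.

The fact that $H$ has border rank $R$ is a special case of a theorem of Taveira Blomenhofer and Lovitz \cite{BL} on tensors satisfying Kruskal's condition; see also \cite{NY,Li} for Hankel tensors and their direct sums. We need a bound on the distance that is uniform in $M$, so we give a proof with an explicit flattening.

\begin{lemma}\label{lem:koszul}
There is $\delta>0$, depending only on $n_1,n_2,n_3$, such that $\norm{H^{[M]}-Y}_F\ge\delta$ for every $M\ge1$ and every complex tensor $Y$ of CP rank less than $MR$.
\end{lemma}

\begin{proof}
Put $q=2n_3+1\le R$ and $p=n_1+n_3-n_2$, so that $0\le p\le q-1$. For a tensor $T$ with slices $T_l$, let
\[
\mathcal K(T)=\sum_lT_l\otimes(e_l\wedge\cdot),\qquad
e_l\wedge\cdot:\ \ext p\C^q\to\ext{p+1}\C^q,
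\]
where $(e_l)$ is the standard basis. This map is linear in $T$, and $\norm{\mathcal K(T)}_2\le\sqrt q\,\norm T_F$. A nonzero tensor $u\otimes v\otimes w$ is sent to $uv^T\otimes(w\wedge\cdot)$, which has rank $\binom{q-1}p$.

We claim that $\mathcal K(H)$ has rank $R\binom{q-1}p$. Since $|j+k+l|<R$,
\[
H=\frac1R\sum_{s=1}^Ru_s\otimes v_s\otimes w_s,
\]
where $u_s,v_s,w_s$ are the Vandermonde vectors $(e^{2\pi\im sj/R})_j$ of lengths $2n_1+1$, $2n_2+1$ and $q$. We show that the column spaces $u_s\otimes(w_s\wedge\ext p\C^q)$ of the $R$ flattened terms are independent.

Suppose that $\sum_su_s\otimes\omega_s=0$ with $\omega_s\in w_s\wedge\ext p\C^q$. Fix $s$ and a set $S_0$ of $q-1$ other indices. The vectors $w_s$ and $w_r$, $r\in S_0$, form a basis of $\C^q$. Let $S\subseteq S_0$ have $q-1-p$ elements. Taking the wedge product with $w_S=\bigwedge_{r\in S}w_r$ removes the terms indexed by $S$. Besides the term $s$, there remain $R-1-|S|=2n_1$ terms. We remove them with a linear functional that vanishes on their vectors $u_r$ but not on $u_s$. Thus $\omega_s\wedge w_S=0$ for every such $S$. These products are, up to nonzero factors, the coordinates of $\omega_s$ in the basis $w_s\wedge w_{S_0\setminus S}$. Hence $\omega_s=0$.

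Under the wedge pairing, the transpose of $w\wedge\cdot$ on $\ext p\C^q$ is, up to sign, $w\wedge\cdot$ on $\ext{q-1-p}\C^q$. The same argument with $n_1$ and $n_2$ exchanged therefore shows that the row spaces are independent. This proves the claim.

Let $\sigma_0$ be the smallest nonzero singular value of $\mathcal K(H)$. The matrix $\mathcal K(H^{[M]})=I_M\otimes\mathcal K(H)$ has $MR\binom{q-1}p$ singular values not smaller than $\sigma_0$, while $\mathcal K(Y)$ has smaller rank. We may take $\delta=\sigma_0/\sqrt q$.
\end{proof}

\subsection{Approximating wave packets by Laplace transforms}

\begin{definition}
A probability measure is \emph{full on} a compact interval $I$ of positive length if it is supported on $I$ and its absolutely continuous part has positive density almost everywhere on $I$.
\end{definition}

A convolution of full measures is full on the sum of the intervals. The next estimate is a standard consequence of fullness.

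\begin{lemma}\label{lem:remez}
Let $\mu$ be full on $I$, let $D$ be a complex neighborhood of $I$, and let $0<\eta<1$. There is $C$ such that $\max_I|F|\le C\norm F_{L^2(\mu)}^{1-\eta}$ for every holomorphic $F$ on $D$ with $|F|\le1$.
\end{lemma}

\begin{proof}
For small $\epsilon>0$, the density of $\mu$ has a positive lower bound off a set of Lebesgue measure $\epsilon$. By Chebyshev's inequality, each polynomial $p$ satisfies $|p|\le C_\epsilon\norm p_{L^2(\mu)}$ off a set of measure $2\epsilon$. The Remez inequality \cite[Section 5.1]{BE} gives
\[
\max_I|p|\le C_\epsilon e^{C_1\sqrt\epsilon\deg p}\norm p_{L^2(\mu)},
\]
with $C_1$ depending only on $I$. Let $\beta=\norm F_{L^2(\mu)}$, which we may assume positive. By Bernstein's theorem on analytic functions, some polynomial of degree at most $C_2(1+\log(1/\beta))$ is within $\beta$ of $F$ on $I$, where $C_2$ depends only on $I$ and $D$. Apply the inequality to this polynomial, with $C_1C_2\sqrt\epsilon\le\eta$.
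\end{proof}

The cost of producing a frequency $\omega$ is measured by
\[
h(\omega)=G\sqrt{(a^2+\omega^2)(b^2+\omega^2)},\qquad
G=\int_0^a\frac{dx}{\sqrt{(a^2-x^2)(b^2-x^2)}}.
\]
Indeed, the Schwarz--Christoffel map $s\mapsto\int_0^s((a^2-z^2)(b^2-z^2))^{-1/2}dz$ takes the first quadrant onto a rectangle of width $G$. Its left and right sides are the images of the imaginary half axis and of $[a,b]$. By reflection, its real part divided by $G$ is the harmonic measure $\varpi$ of the slit $[a,b]$ in the right half plane. It follows that
\begin{equation}\label{eq:harm}
\varpi(\sigma+\im\omega)=\frac\sigma{h(\omega)}+O(\sigma^2)\qquad(\sigma\to0^+),
\end{equation}
uniformly for bounded $\omega$. The left and right sides have equal length. Applying \eqref{eq:periods} to $J_1=J_2=[\frac a2,\frac b2]$ and rescaling, we obtain
\begin{equation}\label{eq:area}
\int_0^\infty\frac{d\omega}{h(\omega)}=\frac{2\pi}{\Lambda(\frac12)}.
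\end{equation}

For $g\in L^2(\mu)$ we write $\hat g(t)=\int e^{-tx}g(x)\,d\mu(x)$.

\begin{lemma}\label{lem:packet}
Let $\theta>0$, and let $\mu$ be full on $[\theta a,\theta b]$. Let $\chi\in C_c^\infty(0,\infty)$ be supported in $(0,\tau]$, and let $\Omega>0$ satisfy $\tau h(\Omega)<1$. For all sufficiently large $L$ and all real $\omega$ with $|\omega|\le\theta\Omega$, there is $g\in L^2(\mu)$ with
\[
\norm g_{L^2(\mu)}\le e^{\theta L},\qquad
\bigl|\hat g(t)-\chi(t/L)e^{\im\omega t}\bigr|\le L^{-2}e^{-t/L}\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
After replacing $x,\omega,t,L$ by $x/\theta,\omega/\theta,\theta t,\theta L$, it is enough to treat $\theta=1$ and obtain an error $O(L^{-3})e^{-t/L}$. Put $v(t)=e^{t/L}\chi(t/L)e^{\im\omega t}$, so that $|v|\le C_0$ independently of $L$ and $\omega$. For $L>2/a$, the functions $e^{t/L}\hat g(t)$ with $\norm g\le e^L$ form a convex balanced subset of $C_0[0,\infty)$. By the Hahn--Banach theorem, the distance of $v$ from this set is
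\[
\sup_\lambda\left(\Bigl|\int v\,d\lambda\Bigr|-e^L\norm{F(\cdot-1/L)}_{L^2(\mu)}\right),
\qquad F(s)=\int e^{-st}d\lambda(t),
\]
where $\lambda$ ranges over complex measures on $[0,\infty)$ of total variation at most one. We may therefore assume that $\norm{F(\cdot-1/L)}_{L^2(\mu)}\le C_0e^{-L}$, and must prove that $\int v\,d\lambda=O(L^{-3})$.

Let $\tilde h$ be the function $h$ for the interval $[a,b-\eta]$. We fix $\eta>0$ so small that
\[
\beta:=\frac{1-2\eta}{\tilde h(\Omega+\eta)}>\tau.
\]
We have $|F|\le1$ in the right half plane. For large $L$, Lemma~\ref{lem:remez} gives $|F|\le e^{-(1-\eta)L}$ on $[a-\frac1L,b-\frac1L]$, which contains $[a,b-\eta]$. The two-constants theorem and \eqref{eq:harm} for the latter interval give
\begin{equation}\label{eq:two}
|F(\sigma+\im\omega')|\le e^{-\beta\sigma L},\qquad |\omega'|\le\Omega+\eta,
\end{equation}
for all $\sigma>0$ below a threshold independent of $L$.

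Take $\sigma=B(\log L)/L$, where $B$ is a constant with $B(\beta-\tau)\ge4$. Then $v(t)=\psi(t/L)e^{-\sigma t+\im\omega t}$, with $\psi(u)=\chi(u)e^uL^{Bu}$. Write $\psi(u)=\int\check\psi(\zeta)e^{-\im u\zeta}d\zeta$. Integration by parts gives, for each $j$,
\[
|\check\psi(\zeta)|\le C_jL^{B\tau}(\log L)^j(1+|\zeta|)^{-j}.
\]
We split the integral
\[
\int v\,d\lambda=\int\check\psi(\zeta)F(\sigma-\im\omega+\im\zeta/L)\,d\zeta
\]
at $|\zeta|=\eta L$. By \eqref{eq:two}, the inner part is $O(L^{B(\tau-\beta)}\log^2L)$. Since $|F|\le1$, the outer part is $O(L^{B\tau+1-j}\log^jL)$. Both are $O(L^{-3})$ if $j>B\tau+4$.
\end{proof}

\subsection{The lower bound in three variables}

\begin{theorem}\label{thm:lower}
Let $\alpha>0$. Let $\mu_i$ be full on intervals $I_i$ with $I_1+I_2+I_3=[a,b]$ and $\theta_i=|I_i|/(b-a)\le\frac12$. We also allow $I_3$ to be a point, with $\mu_3$ the unit mass there. Let $E_N$ be the distance in $L^2(\mu_1\times\mu_2\times\mu_3)$ from $X=(x_1+x_2+x_3)^{-\alpha}$ to the sums of $N$ complex separable functions. Then
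\[
\liminf_{N\to\infty}E_N^{1/N}\ge\rho(\tfrac12).
\]
\end{theorem}

\begin{proof}
Translating the variables by amounts with sum zero, we may assume that $I_i=[\theta_ia,\theta_ib]$. Write $\Lambda=\Lambda(\frac12)$ and fix $0<\eta<1$. All choices made before $L$ is introduced remain fixed, and the constants may depend on them.

For a large integer $n$ put $k_i=\lfloor(\frac12-\theta_i)n\rfloor\ge0$, and let
\[
n_1=k_2+k_3,\qquad n_2=k_1+k_3,\qquad n_3=k_1+k_2.
\]
These integers satisfy the triangle inequalities, $n_i\le\theta_in$, and $R\ge n-5$. With $n'=n+\max\{1/\theta_1,1/\theta_2\}$, we fix $n$ so large that $R/n'\ge1-\eta$. Let $H$ and $\delta$ be as in Lemma~\ref{lem:koszul}.

By \eqref{eq:area}, the region $\{(\tau,\Omega)\in(0,\infty)^2:\tau h(\Omega)<1\}$ has area $2\pi/\Lambda$. Taking a lower Riemann sum, we find finitely many disjoint compact intervals $W_\nu\subset(0,\infty)$, heights $\Omega_\nu>0$ and numbers $0<\Delta_\nu<|W_\nu|$ with
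\[
(\max W_\nu)\,h(\Omega_\nu)<1,\qquad \sum_\nu\Delta_\nu\Omega_\nu\ge(1-\eta)\frac{2\pi}\Lambda.
\]
Choose a smooth $\chi_\nu$, supported in the interior of $W_\nu$, whose translates by multiples of $\Delta_\nu$ sum to $1/\Delta_\nu$. Then
\begin{equation}\label{eq:partition}
\int\chi_\nu(\tau)e^{2\pi\im j\tau/\Delta_\nu}d\tau=\delta_{j0},\qquad j\in\mathbb Z.
\end{equation}
Choose also a smooth $\tilde\chi_\nu$, supported in $W_\nu$ and equal to $1$ on the support of $\chi_\nu$.

For large $L$ set
\[
M_\nu=\Bigl\lfloor\frac{L\Delta_\nu\Omega_\nu}{2\pi n'}\Bigr\rfloor,\qquad
M=\sum_\nu M_\nu,\qquad
\mathbf e_\nu(j;t)=\exp\Bigl(\frac{2\pi\im jt}{L\Delta_\nu}\Bigr).
\]
Thus $M=O(L)$ and
\begin{equation}\label{eq:count}
MR\ge(1-\eta)^2L/\Lambda-O(1).
\end{equation}
For $0\le s<M_\nu$, $|j|\le n_1$, $|k|\le n_2$ and $|l|\le n_3$, define
\begin{align*}
u_{\nu sj}(t)&=\Gamma(\alpha)(t/L)^{1-\alpha}\chi_\nu(t/L)\,\mathbf e_\nu(M_\nu j+s;t),\\
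v_{\nu sk}(t)&=\tilde\chi_\nu(t/L)\,\mathbf e_\nu(M_\nu k-s;t),\\
w_l(t)&=\sum_\nu\tilde\chi_\nu(t/L)\,\mathbf e_\nu(M_\nu l;t).
\end{align*}
If $\theta_3=0$, then $n_3=0$ and we take $w_0=1$ instead. The windows are disjoint, and $M_\nu(j+k+l)+s-s'$ vanishes only when $s=s'$ and $j+k+l=0$. Hence \eqref{eq:partition} gives
\begin{equation}\label{eq:exact}
\frac{L^{-\alpha}}{\Gamma(\alpha)}\int_0^\infty u_{\nu sj}\,v_{\nu's'k}\,w_l\,t^{\alpha-1}dt
=\delta_{\nu\nu'}\delta_{ss'}H_{jkl}.
\end{equation}
These are the entries of $H^{[M]}$.

In mode $i$ and window $\nu$, all frequencies have modulus at most $2\pi M_\nu\theta_in'/(L\Delta_\nu)\le\theta_i\Omega_\nu$. Lemma~\ref{lem:packet} therefore supplies functions $g^{(1)}_{\nu sj}$, $g^{(2)}_{\nu sk}$ and $g^{(3)}_l$, of norm $O(e^{\theta_iL})$ in $L^2(\mu_i)$, whose transforms differ from $u_{\nu sj}$, $v_{\nu sk}$ and $w_l$ by $O(L^{-2})e^{-t/L}$. If $\theta_3=0$, we take $g_0^{(3)}=1$, whose transform is exactly $w_0$. To a function $Y$ of three variables associate the tensor $\Phi(Y)$ with entries
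\[
L^{-\alpha}\iiint Y\,g^{(1)}_{\nu sj}(x_1)\,g^{(2)}_{\nu's'k}(x_2)\,g^{(3)}_l(x_3)\,d\mu_1d\mu_2d\mu_3.
\]
The linear map $\Phi$ sends separable functions to tensors of rank at most one. There are $O(L^2)$ entries and $\theta_1+\theta_2+\theta_3=1$, so
\[
\norm{\Phi(Y)}_F\le CL^{1-\alpha}e^L\norm Y_{L^2}.
\]

By \eqref{eq:laplace}, the entries of $\Phi(X)$ are the integrals in \eqref{eq:exact} with the three factors replaced by the transforms $\hat g$. All factors are uniformly bounded, and $L^{-\alpha}\int_0^\infty e^{-t/L}t^{\alpha-1}dt=\Gamma(\alpha)$. Each entry thus changes by $O(L^{-2})$, and $\norm{\Phi(X)-H^{[M]}}_F=O(L^{-1})$. If $Y$ is a sum of fewer than $MR$ separable functions and $L$ is large, Lemma~\ref{lem:koszul} yields
\[
\delta/2\le\norm{\Phi(X-Y)}_F\le CL^{1-\alpha}e^L\norm{X-Y}_{L^2}.
\]
By \eqref{eq:count}, the choice $L=(1-\eta)^{-3}\Lambda N$ makes $MR>N$ for large $N$. Therefore $\liminf E_N^{1/N}\ge\exp(-(1-\eta)^{-3}\Lambda)$, and we let $\eta\to0$.
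\end{proof}

\section{Low-rank approximability}\label{sec:tensors}

We return to \eqref{eq:kron}. Each $A_i$ is now a bounded self-adjoint positive definite operator on a Hilbert space, and $c_i$ is a unit vector. Let $\mu_i$ be the spectral measure of $A_i$ with respect to $c_i$, and let $I_i\subset(0,\infty)$ be a compact interval of positive length containing its support. We write
\[
[a,b]=\sum_iI_i,\qquad \theta_i=\frac{|I_i|}{b-a},\qquad
\theta_S=\sum_{i\in S}\theta_i,\qquad \theta^*=\max\{\tfrac12,\theta_1,\dots,\theta_d\}.
\]

\subsection{Low-rank tensor formats}

Let $X$ be the tensor $\mathcal A^{-\alpha}c$. We measure its distance from the following sets, in the Hilbert space norm, which is the Frobenius norm in finite dimension:
\begin{itemize}
\item $E_N^{\rm CP}$ is the distance from the sums of $N$ tensors of rank one;
\item $E_N^{\exp}$ is the distance from the tensors $\sum_{j=1}^Nw_je^{-t_j\mathcal A}c$, with $w_j,t_j\in\C$;
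\item $E_N^S$, for $\emptyset\ne S\subsetneq\{1,\dots,d\}$, is the distance from the tensors whose matricization with row modes $S$ has rank at most $N$;
\item $E_N^{\rm ML}$ and $E_N^{\rm TT}$ are the distances from the tensors whose multilinear ranks, or TT-ranks, are all at most $N$.
\end{itemize}
Clearly $E_N^S\le E_N^{\rm CP}\le E_N^{\exp}$. The error bounds for the HOSVD and the TT-SVD \cite[Chapters 10--12]{Hac} give
\begin{equation}\label{eq:hosvd}
\max_SE_N^S\le E_N^{\rm F}\le\sqrt d\,\max_SE_N^S.
\end{equation}
Here $S$ ranges over the singletons for ${\rm F}={\rm ML}$, and over the sets $\{1,\dots,k\}$, $k<d$, for ${\rm F}={\rm TT}$.

Orthogonal projection in one mode increases none of these ranks. We may thus restrict each $A_i$ to the cyclic subspace of $c_i$. By the spectral theorem, $X$ becomes the function $(x_1+\dots+x_d)^{-\alpha}$ in $L^2(\mu_1\times\dots\times\mu_d)$.

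We may also group modes. Given a partition of $\{1,\dots,d\}$, project in each group onto the functions of the sum of its variables. This fixes $X$, does not increase the error or the number of terms separable across the groups, and replaces the measures in each group by their convolution. Lower bounds for the grouped problem therefore apply to the original one.

\subsection{Exact rates in the bounded positive definite case}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\alpha>0$, and suppose that each $\mu_i$ is full on $I_i$. As $N\to\infty$,
\begin{gather*}
(E_N^{\rm CP})^{1/N}\to\rho(\theta^*),\qquad
(E_N^{\exp})^{1/N}\to\rho(\tfrac12),\qquad
(E_N^S)^{1/N}\to\rho(\theta_S),\\
(E_N^{\rm ML})^{1/N}\to\max_i\rho(\theta_i),\qquad
(E_N^{\rm TT})^{1/N}\to\max_{k<d}\rho(\theta_1+\dots+\theta_k).
\end{gather*}
The corresponding upper bounds hold without fullness, uniformly over all measures supported in the $I_i$.
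\end{theorem}

\begin{proof}
We start with the upper bounds. Theorem~\ref{thm:upper} with $J_1=J_2=[\frac a2,\frac b2]$ gives an exponential sum on $[a,b]$ with rate $\rho(\frac12)$. This bounds $E_N^{\exp}$, and also $E_N^{\rm CP}$ when $\theta^*=\frac12$. To bound $E_N^S$, apply the same theorem to the sums of the intervals in $S$ and in its complement, with the longer sum as $J_1$. If one width dominates, say $\theta_1>\frac12$, the approximant for $S=\{1\}$ is
\begin{equation}\label{eq:dominant}
\sum_{j=1}^Nu_j(A_1)c_1\otimes e^{-t_jA_2}c_2\otimes\dots\otimes e^{-t_jA_d}c_d.
\end{equation}
It has CP rank at most $N$ and rate $\rho(\theta_1)$. All these bounds come from uniform approximation, so they do not depend on the measures.

For the lower bound on $E_N^S$, group the modes into $S$ and its complement. We obtain $(x+y)^{-\alpha}$ with full measures on intervals $J_1$ and $J_2$. There is a real orientation preserving M\"obius map $\phi$ that takes $J_1$ and $-J_2$ onto $J$ and $-J$, for some compact interval $J\subset(0,\infty)$. It satisfies
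\[
\phi(x)-\phi(-y)=(x+y)\sqrt{\phi'(x)\phi'(-y)},\qquad x\in J_1,\quad y\in J_2.
\]
In the variables $\tilde x=\phi(x)$ and $\tilde y=-\phi(-y)$, our kernel is therefore $(\tilde x+\tilde y)^{-\alpha}$ times a separable function bounded above and away from zero. Such a factor changes the best errors by at most a constant factor. The new measures are full on $J$, and the cross ratio $m$ is unchanged. Theorem~\ref{thm:lower}, with $I_1=I_2=J$ and $I_3=\{0\}$, gives $\liminf(E_N^S)^{1/N}\ge\rho(\theta_S)$. The claims on $E_N^{\rm ML}$ and $E_N^{\rm TT}$ follow from \eqref{eq:hosvd}.

If some $\theta_i>\frac12$, the CP lower bound follows from $E_N^{\rm CP}\ge E_N^{\{i\}}$. Otherwise, let $k$ be the first index with $\theta_1+\dots+\theta_k\ge\frac12$, and form the groups
\begin{equation}\label{eq:groups}
\{1,\dots,k-1\},\qquad\{k\},\qquad\{k+1,\dots,d\}.
\end{equation}
Each has $\theta_S\le\frac12$, and at most one is empty. Theorem~\ref{thm:lower} applies to the grouped problem, with the empty group, if any, as the third.

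Finally, the error of an exponential sum $f_N$ is the norm of $z^{-\alpha}-f_N$ in $L^2(\mu_1*\dots*\mu_d)$. This measure dominates the convolution of the densities truncated at height one, which is continuous and positive on $(a,b)$. For $a<a'<b'<b$, the error is thus at least a constant times the norm of $(x+y)^{-\alpha}-f_N(x+y)$ for Lebesgue measure on $[\frac{a'}2,\frac{b'}2]^2$. The kernel $f_N(x+y)$ has rank at most $N$. We apply Theorem~\ref{thm:lower} and let $a'\to a$, $b'\to b$.
\end{proof}

The rates are also attained by matrices of size proportional to the rank.

\begin{corollary}\label{cor:finite}
Let each $\mu_i$ be full on $I_i$. Replace $A_i$ by the $n\times n$ Jacobi matrix of $\mu_i$, and $c_i$ by $e_1$. There is $C$ such that the limits of Theorem~\ref{thm:main} for $E_N^{\rm CP}$, $E_N^S$, $E_N^{\rm ML}$ and $E_N^{\rm TT}$ remain valid for every choice $n=n(N)\ge CN$. In particular, they hold for the suprema of these four errors over all symmetric matrices with spectra in the $I_i$ and all unit vectors $c_i$.
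\end{corollary}

\begin{proof}
Identify $\C^n$ with the polynomials of degree less than $n$ in $L^2(\mu_i)$. The Jacobi matrix is the compression of multiplication by $x_i$, and its spectrum lies in $I_i$. The tensor $p(\mathcal A)c$ is then the same for both problems whenever $\deg p<n$. Polynomials approximate $z^{-\alpha}$ geometrically on $[a,b]$, so the two solutions differ by $O(e^{-\gamma n})$ for some $\gamma>0$. Enlarging the mode spaces does not change the four distances. It suffices to choose $C$ with $\gamma C>\max_S\Lambda(\theta_S)$. The last claim follows from the uniformity of the upper bounds.
\end{proof}

\begin{remark}
For a right hand side of CP rank $r$, \cite{CR} uses rank $rN$, and the factor $r$ cannot be removed. Replace each $A_i$ by a direct sum of $r$ copies, and $c$ by the direct sum of $r$ copies of itself. In the proof of Theorem~\ref{thm:lower}, use the same test functions in each copy, and add those of the third mode over the copies. This produces $H^{[rM]}$. In the dominant case, the relevant matricization is block diagonal. In both cases the best error at CP rank $rN$ is $\rho(\theta^*)^Ne^{o(N)}$.
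\end{remark}

\subsection{Connection with rational approximations}

The number $\rho(\theta_S)$ is the rate of decay of the Zolotarev numbers for the matricization $S$ \cite{BT,ST}. We can now say exactly how much is lost in passing from these bounds to the CP format. Let $N^{\rm CP}(\epsilon)$ and $N^S(\epsilon)$ be the smallest ranks for which the respective errors are at most $\epsilon$.

\begin{corollary}\label{cor:ratio}
Under the assumptions of Theorem~\ref{thm:main}, including fullness,
\[
1\le\lim_{\epsilon\to0}\frac{N^{\rm CP}(\epsilon)}{\max_SN^S(\epsilon)}
=\frac{\min_S\Lambda(\theta_S)}{\Lambda(\theta^*)}<1.028.
\]
The limit exceeds $1$ if and only if all $\theta_i<\frac12$ and no $\theta_S$ equals $\frac12$. In particular, it does so for every odd $d$ when the intervals have equal length.
\end{corollary}

\begin{proof}
The formula for the limit follows from Theorem~\ref{thm:main}. If $\theta^*>\frac12$, no $\theta_S$ is closer to $\frac12$ than $\theta^*$, and the limit is $1$. If $\theta^*=\frac12$, it equals $1$ exactly when some $\theta_S=\frac12$.

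In the case $\theta^*=\frac12$, one of the groups \eqref{eq:groups} has $\frac13\le\theta_S\le\frac12$, so the limit is at most $\Lambda(\frac13)/\Lambda(\frac12)$. By \eqref{eq:rho}, the quantity $u=\log\frac m{1-m}$ changes by $\log\frac98$ between $\theta=\frac13$ and $\theta=\frac12$. Legendre's relation gives
\[
\frac{d\log\Lambda}{du}=-\frac\pi{4K(m)K(1-m)}.
\]
The Cauchy--Schwarz inequality, together with $(1-ms)(1-(1-m)s)\le(1-s/2)^2$, shows that $K(m)K(1-m)\ge K(\frac12)^2>3.437$. Therefore $\Lambda(\frac13)/\Lambda(\frac12)\le(9/8)^{0.229}<1.028$.
\end{proof}

Thus the doubt expressed in \cite{CR} is justified: for three equal intervals, the Zolotarev bounds for Tucker and TT are false for CP. In terms of rank, however, the asymptotic loss is small. The much wider gap in the experiments of \cite{CR} is observed at small ranks, with coarse discrete spectra and locally optimized CP approximants, where Corollary~\ref{cor:ratio} does not apply.

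\section{Examples}\label{sec:examples}

The numbers in this section are evaluations of \eqref{eq:rho}. Let $B=\operatorname{tridiag}(-1,3,-1)$ on $\ell^2(\mathbb N)$, the discrete Laplacian shifted by the identity. Its spectral measure with respect to $e_1$ is the semicircle law on $[1,5]$, which is full. We take $d=3$, $c_i=e_1$ and any $\alpha>0$.

\subsection{An isotropic problem}

For $A_1=A_2=A_3=B$ we have $\kappa=5$ and $\theta_i=\frac13$. The parameters are $m=\frac49$ for $\theta=\frac12$, and $m=\frac{32}{77}$ for $\theta=\frac13$. Hence
\[
\lim(E_N^{\rm CP})^{1/N}=\lim(E_N^{\exp})^{1/N}\approx0.0367,\qquad
\lim(E_N^{\rm ML})^{1/N}=\lim(E_N^{\rm TT})^{1/N}\approx0.0335.
\]
No CP approximation improves the rate of exponential sums, and the ratio of the best CP and TT errors grows exponentially. The limit in Corollary~\ref{cor:ratio} is about $1.027$, so that bound is nearly attained. By Corollary~\ref{cor:finite}, the same CP, Tucker and TT rates hold for the $n\times n$ sections of $B$ with $n\ge CN$.

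\subsection{An anisotropic problem}

Let $A_1=B$ and $A_2=A_3=\varepsilon B$, with $0<\varepsilon\le1$. Again $\kappa=5$, but now $\theta_1=1/(1+2\varepsilon)$. Exponential sums have the rate $\rho(\frac12)\approx0.0367$ for every $\varepsilon$, and this is optimal exactly when $\varepsilon\ge\frac12$. Below that threshold the optimal rate is attained by \eqref{eq:dominant}. Since $\rho\sim m/16$ as $m\to0$, it behaves like $0.4\,\varepsilon$ as $\varepsilon\to0$. The factor by which exponential sums asymptotically exceed the necessary CP rank is then about $\log(1/\varepsilon)/3.31$, which is unbounded.

\section{Conclusions and outlook}\label{sec:conclusions}

For bounded Kronecker sums and rank one right hand sides with full spectral measures, we have found the best geometric rate in the CP format and compared it with the Tucker and TT rates. It depends only on the condition number and on the largest relative spectral width. Exponential sums cannot be improved in rate under the polygon inequality. Otherwise it suffices to replace the exponentials in the dominant mode.

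The results are asymptotic in $N$, with $\alpha$, $d$ and the intervals fixed. We have not determined the subexponential factors, and we make no claim when the condition number grows with $N$ or the operator is unbounded. It would be interesting to know the CP rate for spectra with gaps, and whether \eqref{eq:dominant} can be computed stably at the cost of an ordinary exponential sum.

\end{document}
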